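\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption (A)}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\Wt}{\mathcal{W}_2}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Well-posedness for a Class of Second Order Hamilton-Jacobi-Bellman Equations in the Wasserstein Space}
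\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cheung, Tai and Qiu on the Hamilton-Jacobi-Bellman (HJB) equation of mean field control with common noise: comparison holds for bounded continuous viscosity sub- and supersolutions in their sense, and the value function is the unique bounded solution. As in their work, the common noise volatility depends only on time, and supersolutions are tested on joint laws of state and control. The coefficients need only be bounded, continuous, H\"older in time, and Lipschitz in the state and in the $2$-Wasserstein distance. Their two further regularity assumptions are not used. The proof needs no particle system, no regularity theory for Bellman equations and no smoothed Wasserstein metric. It rests on one inf-convolution, mollified in time and in finitely many Fourier coefficients of the measure.
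\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the proof of the existence and uniqueness theorem of Cheung, Tai and Qiu \cite[Section 6]{CTQ}. It concerns the following HJB equation on $[0,T)\times\Pt(\R^d)$:
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\p_tu(t,\mu)+\frac12\tr\big[(\sigma^0\sigma^{0\top})(t)\mathcal Hu(t,\mu)\big]
+\int_{\R^d}\sup_{a\in A}\Big\{f(t,x,\mu,a)\\
&\qquad+b(t,x,\mu,a)\cdot\p_\mu u(t,\mu)(x)
+\frac12\tr\big[(\sigma\sigma^\top)(t,x,a)\p_x\p_\mu u(t,\mu)(x)\big]\Big\}\mu(dx)=0,\\
&u(T,\mu)=\int_{\R^d}g(x,\mu)\mu(dx).
\end{aligned}\right.
\end{equation}
Here $\p_\mu$ is the $L$-derivative, and $\mathcal Hu(t,\mu)$ is the Hessian at $z=0$ of $z\mapsto u(t,(I_d+z)_\sharp\mu)$, as in \cite{BEZ2}. The underlying control problem is to maximize
\begin{equation}\label{reward}
J(t,\xi,\alpha):=\E\bigg[\int_t^Tf\big(r,X_r,\Law^1(X_r),\alpha_r\big)dr+g\big(X_T,\Law^1(X_T)\big)\bigg],
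\end{equation}
where $\Law^1$ denotes the conditional law given the common noise $W^0$, and
\begin{equation}\label{SDE}
X_s=\xi+\int_t^sb\big(r,X_r,\Law^1(X_r),\alpha_r\big)dr+\int_t^s\sigma(r,X_r,\alpha_r)dW_r+\int_t^s\sigma^0(r)dW_r^0.
\end{equation}
Theorems \ref{existence} and \ref{comparison} show that the value function is a viscosity solution of \eqref{HJB}, and that bounded subsolutions lie below bounded supersolutions. We keep the notion of solution of \cite{CTQ}, whose supersolution condition is stronger than that of Crandall and Lions. We use only the boundedness, continuity and Lipschitz conditions of their Assumption (A). The comparison theorem of \cite{CTQ} also asks for $\mathcal W_1$-Lipschitz coefficients and differentiable volatilities.

\medskip\noindent
The closest earlier proofs follow Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR}, who adapted an idea of Lions \cite{Lions}: test against smooth approximations of the value function. In \cite{CTQ} these come from nondegenerate $n$-particle Bellman equations. This requires classical solvability of those equations, gradient bounds of order $1/n$, convergence rates for empirical measures, and the limit theory of Djete, Possama\"i and Tan \cite{DPT}. Maxima are then produced by the Borwein-Preiss principle, after a study of the regularized sliced Wasserstein distance of Bayraktar, Ekren and Zhang \cite{BEZ1}. Bayraktar, Cheung, Ekren, Qiu, Tai and Zhang \cite{BCEQTZ} replace this distance by a moment penalty for $\mathcal W_1$-continuous solutions, but keep the particle approximation. They also cover state-dependent common noise and unbounded dynamics, which we do not treat.

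Other approaches work under different hypotheses. Those based on doubling variables in negative Sobolev norms \cite{BEZ2,BEHZ1,BEHZ2,DJS} ask for more regularity or more structure in the equation. Zhou, Touzi and Zhang \cite{ZTZ} allow Lipschitz data, but use another notion of solution, with nonsmooth test functions.

\medskip\noindent
Our argument has one main step, Theorem \ref{approx}. Call a bounded continuous function $w$ \emph{superoptimal} if it satisfies the dynamic programming inequality for finite-valued controls that are constant in time. Given such a $w$, lying above the terminal reward at time $T$, we construct a classical supersolution whose value at a prescribed point exceeds $w$ by arbitrarily little. To do so, we take an inf-convolution of $w$ with a transport cost, restrict it to trigonometric polynomial densities on a large torus, and mollify in this finite-dimensional set. The differential inequality follows from It\^o's formula for two processes driven by the same noises. No quantitative bound on the derivatives of the approximation is needed. We use this step twice. Applied to an equation without control, it shows that a viscosity supersolution is superoptimal. Applied to \eqref{HJB}, it shows that a viscosity subsolution lies below such a function.

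Several of the ingredients are borrowed. Building smooth supersolutions by perturbing the dynamics and then mollifying is Krylov's method of shaking the coefficients \cite{Krylov}, and Theorem \ref{approx} is in the spirit of the duality of Fleming and Vermes \cite{FV}. Mollification in finitely many Fourier coefficients of a measure is due to Cecchin and Delarue \cite{CeD}. Regularizations on the torus that nearly preserve one of the two HJB inequalities are used in \cite{DDJ,DJS,CDJM}. Our variational principle is a version of the iteration of Borwein and Preiss \cite{BP}, with penalties linear in the measure as in \cite{BCEQTZ}; see \cite{BL} for a principle with nonsmooth perturbations. What we add is the coupling that makes these tools work together on $\R^d$ for a controlled, degenerate, Lipschitz volatility, and its use for both halves of the comparison theorem.

\medskip\noindent
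Section 2 fixes the setting. Section 3 records standard facts about the control problem. Section 4 proves the variational principle, and Section 5 constructs the smooth supersolutions. Existence and comparison are proved in Section 6. The comparison theorem does not use Lemma \ref{expansion}, Proposition \ref{law} or Theorem \ref{DPP}, which serve only for existence.

\section{Preliminary}

\subsection{Probabilistic Setting and Notations}

Let $(\Omega,\PP)=(\Omega^0\times\Omega^1,\PP^0\otimes\PP^1)$, where $\Omega^0$ is the canonical space of a $d$-dimensional Brownian motion $W^0$. The space $\Omega^1$ carries a $d$-dimensional Brownian motion $W$ and an independent $\sigma$-algebra $\mathcal G$ that supports a uniform random variable. Thus every Borel law on a Polish space is the law of a $\mathcal G$-measurable variable. We write $\Law(X)$ for the law of $X$. The symbols $\E^1X$ and $\Law^1(X)$ denote the mean and the law of $X(\omega^0,\cdot)$ under $\PP^1$.

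Let $A\subset\R^d$ be compact and nonempty, and put $\mathcal F^1_t:=\mathcal G\vee\sigma(W_r:r\le t)$. The set $\mathcal A$ consists of the $A$-valued processes that are progressive for the completed filtration generated by $\mathcal G$, $W$ and $W^0$. The subset $\mathcal A_t$ is defined in the same way with $W_{\cdot\vee t}-W_t$ in place of $W$.

All spaces $\Pt$ carry the $2$-Wasserstein distance $\Wt$, and $\ip{\phi}{\nu}:=\int\phi\,d\nu$. We shall use measures $\nu$ on products $\R^d\times\Lambda$, and we call the second coordinate the \emph{label}. A finite set $\Lambda$ is given the discrete metric. The first marginal of $\nu$ is always written $\mu$, that of $\nu_0$ is written $\mu_0$, and so on. A function of $\mu$ is also regarded as a function of $\nu$.

\subsection{Sense of Differentiability in the Wasserstein Space}

The $L$-derivative is defined by requiring $\xi\mapsto\varphi(t,\Law(\xi))$ to be continuously Fr\'echet differentiable on $L^2$, with gradient $\p_\mu\varphi(t,\Law(\xi))(\xi)$. The test functions are those of \cite{CTQ}.

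\begin{definition}\label{PC}
A continuous function $\varphi$ belongs to $PC_1^{1,2}([0,T]\times\Pt(\R^n))$ if $\p_t\varphi$, $\p_\mu\varphi$, $\p_x\p_\mu\varphi$ and $\mathcal H\varphi$ exist, are jointly continuous, and satisfy, for some constant $C_\varphi$ and at every $(t,\mu)$,
\[
\int|\p_\mu\varphi|^2d\mu\le C_\varphi\Big(1+\int|x|^2d\mu\Big),\qquad
|\p_t\varphi|+|\mathcal H\varphi|+\int|\p_x\p_\mu\varphi|^2d\mu\le C_\varphi .
\]
Test functions on $\Pt(\R^d\times A)$ are understood as restrictions of test functions on $\Pt(\R^{2d})$.
\end{definition}

For functions of a labelled measure, $\p_\mu$, $\p_x\p_\mu$ and $\mathcal H$ act in the $x$-directions only. For example, let $\Phi(t,\nu)=\Psi(t,\ip{\phi_1}{\nu},\dots,\ip{\phi_n}{\nu})$, where $\Psi$ is smooth and the $\phi_i$ are $C^2$ in $x$ with bounded Hessians. Then
\begin{equation}\label{cyl}
\p_\mu\Phi=\sum_i\p_i\Psi\,\p_x\phi_i,\qquad
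\mathcal H\Phi=\sum_i\p_i\Psi\,\ip{\p_x^2\phi_i}{\nu}+\sum_{i,j}\p^2_{ij}\Psi\,\ip{\p_x\phi_i}{\nu}\ip{\p_x\phi_j}{\nu}^\top .
\end{equation}

We quote the usual chain rule without common noise \cite[Proposition 5.102]{CD}. If $\varphi\in PC_1^{1,2}$ and $dY_r=\mathsf b_rdr+\mathsf s_rdW_r$ on $\Omega^1$, with $Y_t\in L^2$ and bounded progressive coefficients, then
\begin{equation}\label{chain}
\varphi(s,\Law(Y_s))-\varphi(t,\Law(Y_t))=\int_t^s\E^1\Big[\p_t\varphi+\mathsf b_r\cdot\p_\mu\varphi+\frac12\tr(\mathsf s_r\mathsf s_r^\top\p_x\p_\mu\varphi)\Big]dr,
\end{equation}
where the derivatives are evaluated at $(r,\Law(Y_r),Y_r)$. With common noise, the following expansion is enough for us.

\begin{lemma}\label{expansion}
Fix $\varphi\in PC_1^{1,2}([0,T]\times\Pt(\R^n))$, $t<T$, a $\mathcal G$-measurable $\xi\in L^2$ with law $\mu$, and a continuous deterministic function $\mathsf s^0$. Let $X_t=\xi$ and $dX_r=\mathsf b_rdr+\mathsf s_rdW_r+\mathsf s^0(r)dW^0_r$. As $h\downarrow0$,
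\begin{multline*}
\E\varphi\big(t+h,\Law^1(X_{t+h})\big)-\varphi(t,\mu)\\
=\E\int_t^{t+h}\Big[\p_t\varphi+\mathsf b_r\cdot\p_\mu\varphi+\frac12\tr(\mathsf s_r\mathsf s_r^\top\p_x\p_\mu\varphi)+\frac12\tr\big((\mathsf s^0\mathsf s^{0\top})(t)\mathcal H\varphi\big)\Big]dr+o(h),
\end{multline*}
where the derivatives are evaluated at $(t,\mu,\xi)$. The error is uniform over progressive $\mathsf b,\mathsf s$ with a common bound.
\end{lemma}

\begin{proof}
Put $Y_r:=X_r+\int_r^{t+h}\mathsf s^0dW^0$. For almost every fixed $\omega^0$, formula \eqref{chain} applies to $Y(\omega^0,\cdot)$ on $[t,t+h]$. Since $\E|Y_r-\xi|^2\le Ch$, the derivatives of $\varphi$ at $(r,\Law^1(Y_r),Y_r)$ converge in probability to their values at $(t,\mu,\xi)$, uniformly in $r,\mathsf b,\mathsf s$. They are bounded in $L^2(\PP)$ by Definition \ref{PC}, so the convergence holds in $L^1(\PP)$. As $Y_{t+h}=X_{t+h}$, this gives the first three terms.

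It remains to expand $\E\varphi(t,\Law^1(Y_t))-\varphi(t,\mu)$. This equals $\E\psi\big(\int_t^{t+h}\mathsf s^0dW^0\big)-\psi(0)$, where $\psi(z):=\varphi(t,(I_n+z)_\sharp\mu)$ has a bounded continuous Hessian. Taylor's formula gives the last term.
\end{proof}

\subsection{Assumptions and the Control Problem}

The following hypothesis is in force throughout.

\begin{assumption}
The functions $b,\sigma,\sigma^0,f,g$, with values in $\R^d,\R^{d\times d},\R^{d\times d},\R,\R$, are continuous. There are $K\ge0$ and $\beta\in(0,1]$ such that each of them, viewed as a function $\mathsf h(t,x,\mu,a)$ on $[0,T]\times\R^d\times\Pt(\R^d)\times A$, satisfies
\[
|\mathsf h|\le K,\qquad|\mathsf h(t,x,\mu,a)-\mathsf h(t',x',\mu',a)|\le K\big[|t-t'|^\beta+|x-x'|+\Wt(\mu,\mu')\big].
\]
\end{assumption}

The value function is
\begin{equation}\label{value}
v(t,\mu):=\sup_{\alpha\in\mathcal A_t}J(t,\xi,\alpha),
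\end{equation}
where $\xi$ is $\mathcal G$-measurable with law $\mu$. By Proposition \ref{law} below, the choice of $\xi$ is irrelevant. We abbreviate
\begin{align*}
\mathcal D\varphi&:=\p_t\varphi+\frac12\tr\big[(\sigma^0\sigma^{0\top})(t)\mathcal H\varphi\big],\\
H^a\varphi&:=f(t,x,\mu,a)+b(t,x,\mu,a)\cdot\p_\mu\varphi+\frac12\tr\big[(\sigma\sigma^\top)(t,x,a)\p_x\p_\mu\varphi\big],
\end{align*}
so that the equation in \eqref{HJB} reads $\mathcal Du+\int\sup_{a\in A}H^au\,d\mu=0$.

\section{Basic Properties}

The results of this section are well known; compare \cite{PW,CGKPR2,CTQ}. Since $\E\Wt^2(\Law^1(X),\Law^1(X'))\le\E|X-X'|^2$, Picard iteration and Gr\"onwall's lemma apply to \eqref{SDE} as they do to an ordinary Lipschitz equation. They give the following facts.

\begin{prop}\label{basic}
For $\xi\in L^2(\mathcal F_t^1)$ and $\alpha\in\mathcal A$, equation \eqref{SDE} has a unique solution $X=X^{t,\xi,\alpha}$. With $C=C(d,K,T)$ and $s\in[t,T]$, the following hold.
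\begin{enumerate}[(1).]
\item We have $\E|X_s-\xi|^2\le C(s-t)$ and
\[
\E|X_s-X_s^{t,\xi',\alpha'}|^2\le C\,\E|\xi-\xi'|^2+C\int_t^s\PP(\alpha_r\ne\alpha'_r)dr.
\]
\item The reward $J(t,\xi,\alpha)$ is $C$-Lipschitz in $\xi\in L^2$, and continuous in $\alpha$ for convergence in $dr\otimes\PP$-measure.
\item Suppose that $\alpha$ is a given function of an $\mathcal F^1_t$-measurable variable $\zeta$ and of the increments of $(W,W^0)$ after $t$. Then the law of $(X_s,\Law^1(X_s),\alpha_s)$ depends on $(\xi,\zeta)$ only through $\Law(\xi,\zeta)$.
\item Conditionally on the path $\omega^0$ of $W^0$ up to time $s$, the process $(X_r)_{r\ge s}$ is the solution started at time $s$ from $X_s(\omega^0,\cdot)\in L^2(\mathcal F_s^1)$. Its control is $\alpha$ with this part of $W^0$ frozen.
\end{enumerate}
\end{prop}

\begin{prop}[Law Invariance]\label{law}
The function $v$ is well defined, and $v(t,\Law(\xi))=\sup_{\alpha\in\mathcal A}J(t,\xi,\alpha)$ for every $\xi\in L^2(\mathcal F^1_t)$. This supremum may be restricted to controls that use $W^0$ only through its increments after $t$.
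\end{prop}

\begin{proof}
Let $\xi,\xi'\in L^2(\mathcal F^1_t)$ have the same law, and let $\alpha\in\mathcal A$ and $\eps>0$. Choose a finite-valued Borel map $\pi$ with $\|\pi(\xi)-\xi\|_{L^2}\le\eps$. Freezing a suitable path of $W^0$ on $[0,t]$ in $\alpha$ does not decrease $J(t,\xi,\alpha)$. Next approximate $\alpha$ in measure by finite-valued step processes, and approximate their level sets by finite unions of rectangles. At a loss of $\eps$, we may thus assume that $\alpha$ is as in Proposition \ref{basic}(3), with $\zeta$ finite-valued.

As $\mathcal F_t^1$ is atomless, it supports a variable $\zeta'$ with $\Law(\pi(\xi'),\zeta')=\Law(\pi(\xi),\zeta)$. If $\xi'$ is $\mathcal G$-measurable, we can take $\zeta'$ to be $\mathcal G$-measurable too. Replacing $\zeta$ by $\zeta'$ gives a control $\alpha'$ with $J(t,\pi(\xi'),\alpha')=J(t,\pi(\xi),\alpha)$. Hence $J(t,\xi',\alpha')\ge J(t,\xi,\alpha)-C\eps$. The control $\alpha'$ has the restricted form, and it lies in $\mathcal A_t$ when $\xi'$ is $\mathcal G$-measurable. All the assertions follow.
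\end{proof}

\begin{theorem}[Dynamic Programming Principle]\label{DPP}
For $t\le s\le T$ and $\xi\in L^2(\mathcal F_t^1)$ with law $\mu$,
\[
v(t,\mu)=\sup_{\alpha\in\mathcal A}\E\bigg[\int_t^sf\big(r,X_r,\Law^1(X_r),\alpha_r\big)dr+v\big(s,\Law^1(X_s)\big)\bigg],\qquad X=X^{t,\xi,\alpha}.
\]
Moreover, $v$ is bounded and continuous.
\end{theorem}

\begin{proof}
Propositions \ref{basic}(2) and \ref{law} show that $v$, which is clearly bounded, is Lipschitz in $\mu$ uniformly in $t$. By Propositions \ref{basic}(4) and \ref{law}, the expected reward after $s$, given $W^0$ up to $s$, is at most $v(s,\Law^1(X_s))$. This proves ``$\le$''.

Conversely, fix $\alpha$ and $\eps>0$. The variables $X_s(\omega^0,\cdot)$ lie almost surely in a separable subspace of $L^2(\mathcal F_s^1)$. Let $(\xi_j)$ be dense in it. Choose $\eps$-optimal controls $\alpha^j$ for $(s,\xi_j)$ that use $W^0$ only through its increments after $s$. Follow $\alpha$ until time $s$, and then switch to $\alpha^j$, where $j$ is the first index with $\E^1|X_s-\xi_j|^2\le\eps^2$. This control belongs to $\mathcal A$, and its conditional reward after $s$ is at least $v(s,\Law^1(X_s))-C\eps$. This proves ``$\ge$''. Finally, the identity and Proposition \ref{basic}(1) give $|v(t,\mu)-v(s,\mu)|\le C\sqrt{s-t}$.
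\end{proof}

\section{Smooth Variational Principle}

Let $S:=\R^d\times\Lambda$ with $\Lambda$ finite. We produce maxima on $[0,T]\times\Pt(S)$ by penalizing the tails of the second moment. For $R\ge1$, put
\[
\theta_R(x):=\frac{(1+|x|^2)^2}{R^2+|x|^2}.
\]
Then $0<\theta_R\le1+|x|^2$, so dominated convergence gives $\ip{\theta_R}{\mu}\to0$ as $R\to\infty$, for each $\mu\in\Pt(\R^d)$. Moreover,
\begin{equation}\label{theta}
\theta_R(x)\ge\frac{|x|^2}2\ \text{ for }|x|\ge R,\qquad
(1+|x|)|\p_x\theta_R|+(1+|x|^2)|\p_x^2\theta_R|\le C_d\,\theta_R .
\end{equation}
The second bound follows by differentiating $\log\theta_R$, and $C_d$ does not depend on $R$.

\begin{theorem}\label{VP}
Let $\Theta:[0,T]\times\Pt(S)\to\R$ be upper semicontinuous with $0<\sup\Theta<\infty$, and let $\kappa\ge0$. There is a positive $\chi\in C^2(\R^d)$, with bounded Hessian and $|\p_x\chi|+|\p_x^2\chi|\le C_d\chi$, such that
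\[
\Theta(t,\nu)-e^{\kappa(T-t)}\ip{\chi}{\mu}
\]
attains a positive maximum.
\end{theorem}

\begin{proof}
Put $I_R(t,\nu):=e^{\kappa(T-t)}\ip{\theta_R}{\mu}$, $\Theta_0:=\Theta$ and $\eps:=1\wedge\sup\Theta$. We define $\Theta_k$ inductively and write $M_k:=\sup\Theta_k$. At step $k\ge1$, choose first a point $p_k=(t_k,\nu_k)$ and then $R_k\ge1$ such that
\[
\Theta_{k-1}(p_k)\ge M_{k-1}-\eps4^{-k},\qquad I_{R_k}(p_j)\le\eps4^{-k}\quad\text{for all }j\le k.
\]
Then set $\Theta_k:=\Theta_{k-1}-2^{-k}I_{R_k}$. By \eqref{theta}, the function $\chi:=\sum_{k\ge1}2^{-k}\theta_{R_k}$ has the stated regularity and bounds. The function to be maximized is $\Theta_\infty:=\lim_k\Theta_k$, and its supremum $M_\infty$ satisfies
\[
M_{k-1}\ge M_\infty\ge\Theta_\infty(p_k)\ge M_{k-1}-2\eps4^{-k}.
\]
Hence $M_\infty>0$, and $(p_k)$ is a maximizing sequence. For $j\ge k$, these inequalities also give
\[
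2^{-k}I_{R_k}(p_j)\le(M_{k-1}-M_\infty)+\big(M_\infty-\Theta_\infty(p_j)\big)\le4\cdot4^{-k}.
\]
Together with the choice of $R_k$ and \eqref{theta}, this yields $\sup_j\int_{|x|\ge R_k}|x|^2d\mu_j\le8\cdot2^{-k}$. So $(\nu_j)$ has uniformly integrable second moments, and is therefore relatively compact in $\Pt(S)$ by Prokhorov's theorem and \cite[Theorem 7.12]{Villani}. Any limit point of $(p_j)$ maximizes the upper semicontinuous function $\Theta_\infty$.
\end{proof}

\section{Smooth Finite-dimensional Approximations of Superoptimal Functions}

\subsection{Superoptimal and Cylindrical Functions}

Keep $S=\R^d\times\Lambda$ with $\Lambda$ finite, and give each label $\ell$ a nonempty set $A_\ell\subset A$ of allowed controls. Two cases will be used: a single label with $A_\ell=A$, and $\Lambda\subset A$ with $A_\ell=\{\ell\}$. The corresponding Bellman operator is
\[
\mathcal B\Phi(t,\nu):=\mathcal D\Phi(t,\nu)+\int_S\sup_{a\in A_\ell}H^a\Phi(t,\nu)(x,\ell)\,\nu(dx,d\ell).
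\]

\begin{definition}\label{superopt}
A bounded continuous function $w:[0,T]\times\Pt(S)\to\R$ is superoptimal if
\begin{equation}\label{SO}
w\big(s,\Law(Y,\ell)\big)\ge\E\bigg[\int_s^{s'}f\big(r,Y_r,\Law^1(Y_r),\alpha\big)dr+w\big(s',\Law^1(Y_{s'},\ell)\big)\bigg]
\end{equation}
for all $0\le s\le s'\le T$ and all $\mathcal G$-measurable $(Y,\ell,\alpha)$ such that $Y\in L^2$, $\alpha\in A_\ell$, and $\alpha$ takes finitely many values. Here $Y_r:=X_r^{s,Y,\alpha}$, the control being constant in time.
\end{definition}

\begin{definition}\label{cyldef}
A function $\Phi:[0,T]\times\Pt(S)\to\R$ is cylindrical if
\begin{enumerate}[(1).]
\item $\Phi(t,\nu)=\Psi(t,\ip{\phi}{\nu},\ip{\chi}{\mu})$, where $\Psi$ is smooth on a Euclidean space, each $\phi(\cdot,\ell)$ is a vector of trigonometric polynomials, and $\chi$ is a vector of $C^2$ functions on $\R^d$ with bounded Hessians;
\item $\Phi$ is bounded below, and $\int|x|^2d\mu$ is bounded on each sublevel set of $\Phi$.
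\end{enumerate}
\end{definition}

\subsection{Finite-dimensional Approximation}

\begin{theorem}\label{approx}
Suppose that Assumption (A) holds. Let $w$ be superoptimal, and let $G:\Pt(\R^d)\to\R$ be bounded and Lipschitz with $w(T,\cdot)\ge G$. For every $(t_0,\nu_0)\in[0,T]\times\Pt(S)$ and $\eps>0$, there is a cylindrical function $\Phi$ such that
\[
\mathcal B\Phi<0\ \text{ on }[0,T)\times\Pt(S),\qquad\Phi(T,\cdot)\ge G,\qquad\Phi(t_0,\nu_0)\le w(t_0,\nu_0)+\eps.
\]
\end{theorem}

\begin{proof}
Constants $C$ depend only on $d,K,T,\beta$ and the Lipschitz constant of $G$. It suffices to find, for each $\eps\in(0,1)$, a cylindrical $\Phi$ with
\begin{equation}\label{goal}
\mathcal B\Phi\le C\eps,\qquad\Phi(T,\cdot)\ge G-C\eps,\qquad\Phi(t_0,\nu_0)\le w(t_0,\nu_0)+C\eps.
\end{equation}
Indeed, we may then add $(C+1)\eps(1+T-t)$ to $\Phi$ and rename $\eps$.

\medskip\noindent\textbf{Step 1. Choice of the parameters:}
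Choose $R\ge1$ such that $\theta:=\theta_R$ satisfies $\ip{\theta}{\mu_0}\le\eps^2$. Let $\TT:=\R^d/(2\pi R\,\mathbb Z^d)$, and identify functions on $\TT$ with periodic functions on $\R^d$. The cost
\[
c(z):=4R^2\sum_{i=1}^d\sin^2\frac{z_i}{2R}
\]
satisfies $c\le4dR^2$, $|\p_zc|^2\le4c$, $|\p_z^2c|\le C$ and $c(z+z')\le2c(z)+2c(z')$. Moreover,
\begin{equation}\label{coercive}
|x-y|^2\le8\big[c(x-y)+\theta(x)+\theta(y)\big],\qquad x,y\in\R^d.
\end{equation}
To see this, note that $c(z)\ge4|z|^2/\pi^2$ when $|z|\le\pi R$. If $|x-y|>\pi R$, then $|x|\vee|y|\ge|x-y|/2\ge R$, and \eqref{theta} applies.

Let $\rho$ be the probability density on $\TT$ proportional to $\prod_i(1+\cos(z_i/R))^N$. It concentrates at $0$ as $N\to\infty$. Choose $N$ large and $\delta\in(0,1/2)$ small, so that
\begin{equation}\label{param}
\ip{c}{\rho}+R^2\delta^\beta\le\eps^2,
\end{equation}
and so that $w(s,\nu)\le w(t_0,\nu_0)+\eps$ whenever $|s-t_0|\le\delta T$ and $\Wt(\nu,\nu_0)\le\sqrt\delta$. In particular, $\delta\le\delta^\beta\le\eps^2$. Finally, put $L(s):=\eps^{-1}e^{\kappa(T-s)}$, where $\kappa=\kappa(d,K,T,\beta)>0$ is fixed in Step 4.

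\medskip\noindent\textbf{Step 2. Construction of $\Phi$:}
Let $\mathcal O$ be the set of strictly positive probability densities on $\TT\times\Lambda$ that are, for each label, trigonometric polynomials of degree at most $N$ in each variable. Then $U:=(0,T)\times\mathcal O$ is a bounded open convex subset of an affine space of finite dimension $n$. For $(s,m)\in U$, define the inf-convolution
\begin{equation}\label{defF}
F(s,m):=\inf\Big\{w\big(s,\Law(Y,\ell)\big)+L(s)\,\E\big[c(\Xi-Y)+\theta(Y)\big]\Big\}.
\end{equation}
The infimum runs over the laws of triples $(\Xi,\ell,Y)$ in $\TT\times\Lambda\times\R^d$ with $\Law(\Xi,\ell)=m$ and $Y\in L^2$. We call such triples \emph{competitors}.

The function $F$ is bounded, since $F\ge\inf w$ and $Y=0$ is allowed. It is also Borel. Indeed, any two densities in $\mathcal O$ have a bounded ratio, so the possible conditional laws of $Y$ given $(\Xi,\ell)$ do not depend on $m$. For each of them, the expression in \eqref{defF} is continuous in $(s,m)$. Thus $F$ is upper semicontinuous.

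Write $\rho*\nu$ for the density on $\TT\times\Lambda$ obtained by convolving $\nu$ with $\rho$ in the variable $x$. It lies in $\overline{\mathcal O}$, and its coefficients are integrals against $\nu$ of trigonometric polynomials. For $p=(\tau,\lambda)\in U$, set
\begin{equation}\label{defPhi}
\Phi_p(t,\nu):=F(s,m)+L(s)\ip{\theta}{\mu},\qquad\text{where }(s,m):=(1-\delta)(t,\rho*\nu)+\delta p\in U.
\end{equation}
Take a smooth probability density $\gamma$ with compact support in $U$, and define
\[
\Phi(t,\nu):=\int_U\Phi_p(t,\nu)\gamma(p)\,dp.
\]
After a change of variables, the contribution of $F$ to this integral is
\[
\delta^{-n}\int_UF(p')\,\gamma\Big(\frac{p'-(1-\delta)(t,\rho*\nu)}{\delta}\Big)dp',
\]
which is a bounded smooth function of $(t,\rho*\nu)$. The other contribution is a positive multiple of $e^{-\kappa(1-\delta)t}\ip{\theta}{\mu}$. Hence $\Phi$ is cylindrical.

\medskip\noindent\textbf{Step 3. The coupling and the two pointwise bounds:}
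Fix $(t,\nu)$ and $p=(\tau,\lambda)$, and let $(s,m)$ be as in \eqref{defPhi}. Take variables $(X,\ell_X)$, $Z$ and $(\Xi',\ell')$ with laws $\nu$, $\rho$ and $\lambda$, and an event $B$ of probability $1-\delta$, all independent. Put
\[
(\Xi,\ell):=(X+Z,\ell_X)\ \text{ on }B,\qquad(\Xi,\ell):=(\Xi',\ell')\ \text{ off }B.
\]
This pair has law $m$. Any competitor for $F(s,m)$ can be realized by drawing $Y$ from its conditional law given $(\Xi,\ell)$. We take all these variables to be $\mathcal G$-measurable. Then
\begin{equation}\label{infform}
\Phi_p(t,\nu)=\inf\Big\{w\big(s,\Law(Y,\ell)\big)+L(s)D_s\Big\},\qquad D_s:=\E\big[c(\Xi-Y)+\theta(X)+\theta(Y)\big].
\end{equation}
Since $\Xi-X=Z$ on $B$, \eqref{param} gives $\E c(\Xi-X)\le\ip{c}{\rho}+4dR^2\delta\le C\eps^2$. By \eqref{coercive},
\begin{equation}\label{close}
\E|X-Y|^2\le C(D_s+\eps^2).
\end{equation}

Let $(t,\nu)=(t_0,\nu_0)$ and choose $Y=X$. Then $D_s\le C\eps^2$, $|s-t_0|\le\delta T$ and $\Wt(\Law(X,\ell),\nu_0)\le\sqrt\delta$. Hence $\Phi_p(t_0,\nu_0)\le w(t_0,\nu_0)+C\eps$.

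Now let $t=T$, so that $T-s\le\delta T$. For any competitor, apply \eqref{SO} with $s'=T$ and any allowed control. Proposition \ref{basic}(1), \eqref{close} and Young's inequality give
\[
w\big(s,\Law(Y,\ell)\big)\ge\E G\big(\Law^1(Y_T)\big)-K\delta T\ge G(\mu)-C\sqrt{D_s+\eps^2}\ge G(\mu)-\frac{D_s}\eps-C\eps.
\]
As $L\ge1/\eps$, we get $\Phi_p(T,\nu)\ge G(\mu)-C\eps$. Integration in $p$ proves the last two bounds in \eqref{goal}.

\medskip\noindent\textbf{Step 4. The estimate over one time step:}
Keep the coupling of Step 3, with $t<T$ and an arbitrary competitor. Fix a finite-valued Borel map $\mathbf a$ on $S$ with $\mathbf a(x,\ell)\in A_\ell$. Let $\bar b,\bar\sigma,\bar f$ be the values of $b,\sigma,f$ at $(t,X,\mu,\mathbf a(X,\ell_X))$. For $0<h\le\delta\wedge(T-t)$, put $s':=s+(1-\delta)h$. For $r\in[s,s']$, define
\begin{align*}
X_r&:=X+\frac{r-s}{1-\delta}\,\bar b+\frac{\bar\sigma(W_r-W_s)+\sigma^0(t)(W^0_r-W^0_s)}{\sqrt{1-\delta}},\\
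\Xi_r&:=\Xi+\mathbf 1_B(X_r-X),\qquad Y_r:=X_r^{s,Y,\alpha}\quad\text{with }\alpha:=\mathbf a(X,\ell)\in A_\ell,\\
D_r&:=\E\big[c(\Xi_r-Y_r)+\theta(X_r)+\theta(Y_r)\big].
\end{align*}
Thus $X_{s'}$ is an Euler step of length $h$, while $Y_r$ follows the true dynamics. On $B$ the two use the same control.

We still have $\Xi_r-X_r=Z$ on $B$, so the proof of \eqref{close} applies at time $r$. Since $\E|X_r-X|^2\le Ch\le C\eps^2$, it gives
\[
\E\Wt^2\big(\mu,\Law^1(Y_r)\big)\le\E|X-Y_r|^2\le C(D_r+\eps^2).
\]
Let $b_r,\sigma_r,f_r$ be the values of $b,\sigma,f$ at $(r,Y_r,\Law^1(Y_r),\alpha)$, and consider the differences
\[
\frac{\mathbf 1_B\,\bar b}{1-\delta}-b_r,\qquad
\frac{\mathbf 1_B\,\bar\sigma}{\sqrt{1-\delta}}-\sigma_r,\qquad
\frac{\mathbf 1_B\,\sigma^0(t)}{\sqrt{1-\delta}}-\sigma^0(r),\qquad
\frac{\bar f}{1-\delta}-f_r .
\]
Off $B$ they are bounded by $C$. On $B$ they are bounded by $C[\delta^\beta+|X-Y_r|+\Wt(\mu,\Law^1(Y_r))]$, by Assumption (A) and $|r-t|\le(T+1)\delta$. So each has mean square at most $C(D_r+\eps^2)$.

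The first three differences are the drift and the two volatilities of $\Xi_r-Y_r$. We apply It\^o's formula to $c(\Xi_r-Y_r)$, using $|\p_zc|^2\le4c$ and $|\p_z^2c|\le C$, and to $\theta(X_r)$ and $\theta(Y_r)$, using \eqref{theta}. This gives
\[
\frac{d}{dr}D_r\le C_0(D_r+\eps^2),\qquad C_0=C_0(d,K,T,\beta).
\]
Set $\kappa:=C_0+1$. The last inequality and the bound on the fourth difference yield
\[
\frac d{dr}\big(L(r)D_r\big)\le-\frac{D_r}\eps+C\eps,\qquad
\frac{\E\bar f}{1-\delta}-\E f_r\le C\sqrt{D_r+\eps^2}\le\frac{D_r}\eps+C\eps .
\]
Add these, integrate over $[s,s']$, and use \eqref{SO}. The result is
\begin{equation}\label{onestep}
h\,\E\bar f+\E w\big(s',\Law^1(Y_{s'},\ell)\big)+L(s')D_{s'}\le w\big(s,\Law(Y,\ell)\big)+L(s)D_s+C\eps h.
\end{equation}

\medskip\noindent\textbf{Step 5. The differential inequality:}
Put $\nu_h:=\Law^1(X_{s'},\ell_X)$. For almost every fixed $\omega^0$, the objects $(X_{s'},\ell_X)$, $Z$, $(\Xi',\ell')$ and $B$ are independent under $\PP^1$. Therefore
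\[
\big(s',\Law^1(\Xi_{s'},\ell)\big)=(1-\delta)(t+h,\rho*\nu_h)+\delta p,
\]
and $(\Xi_{s'},\ell,Y_{s'})(\omega^0,\cdot)$ is a competitor for $F$ at this point. The left side of \eqref{onestep} is thus at least $h\E\bar f+\E\Phi_p(t+h,\nu_h)$.

By Brownian scaling, the random measure $\nu_h$ has the same distribution as
\[
\bar\nu_h:=\Law^1(\bar X_h,\ell_X),\qquad\bar X_h:=X+h\bar b+\bar\sigma W_h+\sigma^0(t)W_h^0 .
\]
This distribution depends neither on $p$ nor on the competitor. We may therefore take the infimum \eqref{infform} on the right of \eqref{onestep} and integrate in $p$, to get
\begin{equation}\label{discrete}
h\,\E\bar f+\E\Phi(t+h,\bar\nu_h)\le\Phi(t,\nu)+C\eps h.
\end{equation}
For each of the finitely many functions $\phi$ entering $\Phi$, including $\theta$, It\^o's formula gives
\[
d\ip{\phi}{\bar\nu_h}=\E^1\Big[\bar b\cdot\p_x\phi+\frac12\tr\big((\bar\sigma\bar\sigma^\top+(\sigma^0\sigma^{0\top})(t))\p_x^2\phi\big)\Big]dh+\E^1[\p_x\phi]\cdot\sigma^0(t)dW_h^0,
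\]
with the derivatives evaluated at $(\bar X_h,\ell_X)$. The trigonometric moments are bounded, and $\Phi$ is affine in $\ip{\theta}{\mu}$. So we can divide \eqref{discrete} by $h$ and let $h\downarrow0$, using the finite-dimensional It\^o formula and \eqref{cyl}. We find
\[
\mathcal D\Phi(t,\nu)+\int_SH^{\mathbf a(x,\ell)}\Phi(t,\nu)(x,\ell)\,\nu(dx,d\ell)\le C\eps .
\]
Finally, let $\mathbf a(x,\ell)$ maximize $H^a\Phi(t,\nu)(x,\ell)$ among the first $k$ terms of a dense sequence in $A_\ell$. Since $H^a\Phi$ is continuous in $a$, monotone convergence as $k\to\infty$ gives $\mathcal B\Phi(t,\nu)\le C\eps$. This completes the proof of \eqref{goal}.
\end{proof}

\section{Viscosity Solution Theory}

We recall the notion of solution introduced in \cite[Section 6]{CTQ}.

\begin{definition}\label{visc}
Let $u:[0,T]\times\Pt(\R^d)\to\R$ be continuous. It is a viscosity subsolution of \eqref{HJB} if
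\begin{enumerate}
\item[(1a).] $u(T,\mu)\le\int g(x,\mu)\mu(dx)$ for all $\mu$;
\item[(1b).] whenever $\varphi\in PC_1^{1,2}([0,T]\times\Pt(\R^d))$ and $u-\varphi$ has a global maximum equal to $0$ at $(t,\mu)$ with $t<T$,
\[
\mathcal D\varphi(t,\mu)+\int_{\R^d}\sup_{a\in A}H^a\varphi(t,\mu)(x)\,\mu(dx)\ge0.
\]
\end{enumerate}
It is a viscosity supersolution of \eqref{HJB} if
\begin{enumerate}
\item[(2a).] $u(T,\mu)\ge\int g(x,\mu)\mu(dx)$ for all $\mu$;
\item[(2b).] whenever $s_0\in(0,T]$, $\varphi\in PC_1^{1,2}([0,s_0]\times\Pt(\R^d\times A))$ and $u-\varphi$ has a global minimum equal to $0$ at $(t,\nu)$ with $t<s_0$,
\[
\mathcal D\varphi(t,\nu)+\int_{\R^d\times A}H^a\varphi(t,\nu)(x,a)\,\nu(dx,da)\le0.
\]
\end{enumerate}
A viscosity solution is a function with all four properties.
\end{definition}

\subsection{Existence}

\begin{theorem}\label{existence}
Suppose that Assumption (A) holds. The value function \eqref{value} is a bounded viscosity solution of \eqref{HJB}.
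\end{theorem}

\begin{proof}
The argument is the usual one. By Theorem \ref{DPP}, $v$ is bounded and continuous, and it satisfies the terminal condition by definition. For $r\in[t,t+h]$, replacing $(r,X_r,\Law^1(X_r))$ by $(t,\xi,\mu)$ in $b$, $\sigma$ and $f$ causes an $L^2$ error of at most $C(h^\beta+h^{1/2})$, uniformly in the control. We make this replacement whenever we apply Lemma \ref{expansion}.

\medskip\noindent\textbf{Part 1. $v$ is a viscosity supersolution:}
Let $\varphi$ and $(t,\nu)$ be as in (2b). Take a $\mathcal G$-measurable pair $(\xi,\alpha)$ with law $\nu$, and let $X:=X^{t,\xi,\alpha}$ with the constant control $\alpha$. For small $h$, Theorem \ref{DPP} and $v\ge\varphi$ give
\[
\varphi(t,\nu)\ge\E\bigg[\int_t^{t+h}f\big(r,X_r,\Law^1(X_r),\alpha\big)dr+\varphi\big(t+h,\Law^1(X_{t+h},\alpha)\big)\bigg].
\]
Apply Lemma \ref{expansion} to the $\R^{2d}$-valued process $(X_r,\alpha)$, divide by $h$, and let $h\downarrow0$. This gives (2b).

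\medskip\noindent\textbf{Part 2. $v$ is a viscosity subsolution:}
Let $\varphi$ and $(t,\mu)$ be as in (1b), and let $\xi$ be $\mathcal G$-measurable with law $\mu$. Theorem \ref{DPP}, $v\le\varphi$ and Lemma \ref{expansion} give
\[
0\le h\,\mathcal D\varphi(t,\mu)+\sup_{\alpha\in\mathcal A}\E\int_t^{t+h}H^{\alpha_r}\varphi(t,\mu)(\xi)\,dr+o(h).
\]
Bound the integrand by its supremum over $a\in A$, divide by $h$, and let $h\downarrow0$. This gives (1b).
\end{proof}

\subsection{Comparison Theorem and Uniqueness}

\begin{lemma}\label{partial}
Let $w$ and $G$ be as in Theorem \ref{approx}. Let $u$ be bounded and continuous on $[0,T]\times\Pt(S)$, with $u(T,\cdot)\le G$. Suppose that $\mathcal B\Phi(t,\nu)\ge0$ whenever $\Phi$ is cylindrical and $u-\Phi$ has a global maximum at $(t,\nu)$ with $t<T$. Then $u\le w$.
\end{lemma}

\begin{proof}
Fix $(t_0,\nu_0)$ and $\eps>0$, and take $\Phi$ from Theorem \ref{approx}. Suppose that $\sup(u-\Phi)>0$. Theorem \ref{VP} gives a cylindrical function $\widetilde\Phi:=\Phi+e^{\kappa(T-t)}\ip{\chi}{\mu}$ such that $u-\widetilde\Phi$ attains a positive maximum at some $(t,\nu)$. We have $t<T$, because $u(T,\cdot)\le G\le\Phi(T,\cdot)$. Since $|\p_x\chi|+|\p_x^2\chi|\le C_d\chi$,
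\[
\mathcal B\widetilde\Phi\le\mathcal B\Phi+\big(C(d,K)-\kappa\big)e^{\kappa(T-t)}\ip{\chi}{\mu}.
\]
For $\kappa=C(d,K)$ the right side is negative, which contradicts the hypothesis. Hence $u\le\Phi$, and so $u(t_0,\nu_0)\le w(t_0,\nu_0)+\eps$.
\end{proof}

\begin{remark}\label{trunc}
A cylindrical function may violate the growth bounds of Definition \ref{PC}, but a truncation repairs this. Suppose that $u$ is bounded and $u-\Phi$ has a global maximum at some point. Adding a constant to $\Phi$, we may take the maximum to be $0$. Let $\psi$ be smooth and nondecreasing, equal to the identity on $(-\infty,\sup u+1]$, and constant near $+\infty$. Then $u\le\psi(\Phi)$, and $\psi(\Phi)=\Phi$ near the maximum point. The derivatives of $\psi(\Phi)$ vanish outside a sublevel set of $\Phi$. On that set the second moment is bounded, and hence so are the arguments of $\Psi$. By \eqref{cyl}, $\psi(\Phi)$ satisfies the bounds of Definition \ref{PC}. The same argument applies on $\Pt(\R^{2d})$ when $\phi$ is any bounded smooth function with bounded derivatives.
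\end{remark}

\begin{theorem}\label{comparison}
Suppose that Assumption (A) holds. Let $u_1$ be a bounded viscosity subsolution and $u_2$ a bounded viscosity supersolution of \eqref{HJB}, in the sense of Definition \ref{visc}. Then $u_1\le u_2$ on $[0,T]\times\Pt(\R^d)$. Consequently, $v$ is the unique bounded viscosity solution of \eqref{HJB}.
\end{theorem}

\begin{proof}
\textbf{Part 1. $u_2$ is superoptimal:}
Fix $s_0\in(0,T]$, a nonempty finite set $\Lambda\subset A$, and a bounded Lipschitz function $G\le u_2(s_0,\cdot)$. For $t\le s_0$ and $\nu=\Law(Y,\ell)\in\Pt(\R^d\times\Lambda)$, with $(Y,\ell)$ measurable for $\mathcal F_t^1$, put
\[
Q(t,\nu):=\E\bigg[\int_t^{s_0}f\big(r,Y_r,\Law^1(Y_r),\ell\big)dr+G\big(\Law^1(Y_{s_0})\big)\bigg],\qquad Y_r:=X_r^{t,Y,\ell}.
\]
By items (3) and (1) of Proposition \ref{basic}, $Q$ is well defined, bounded, and Lipschitz in $\nu$ uniformly in $t$. By item (4), it satisfies \eqref{SO} on $[0,s_0]$ with equality for $\alpha=\ell$. This equality and item (1) show that $Q$ is also continuous in time.

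We now use Section 5 and Lemma \ref{partial} with horizon $s_0$, with $A_\ell=\{\ell\}$, and with $(-f,-G)$ in place of $(f,G)$. For these data, $w:=-Q$ is superoptimal and $w(s_0,\cdot)=-G$. The function $u:=-u_2$ satisfies $u(s_0,\cdot)\le-G$. It remains to check the last hypothesis of Lemma \ref{partial}.

Let $\Phi=\Psi(t,\ip{\phi}{\nu},\ip{\chi}{\mu})$ be cylindrical, and let $-u_2-\Phi$ have a global maximum at $(\bar t,\bar\nu)$ with $\bar t<s_0$. We may take the maximum to be $0$. Choose a smooth partition of unity $(q_\ell)_{\ell\in\Lambda}$ on $\R^d$, with bounded derivatives and $q_\ell(\ell)=1$. Extend $\phi$ to $\R^{2d}$ by
\[
\phi(x,a):=\sum_{\ell\in\Lambda}q_\ell(a)\phi(x,\ell).
\]
This extends $\Phi$ to $\Pt(\R^{2d})$. The extension is computed by replacing each label $a$ with a random label of law $(q_\ell(a))_{\ell\in\Lambda}$, and this operation changes neither $\mu$ nor $u_2$. Hence $(\bar t,\bar\nu)$ remains a maximum point over $[0,s_0]\times\Pt(\R^d\times A)$. By Remark \ref{trunc}, condition (2b) applies to $\varphi:=-\psi(\Phi)$. It states exactly that $\mathcal B\Phi(\bar t,\bar\nu)\ge0$ for the running reward $-f$.

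Lemma \ref{partial} now gives $u_2\ge Q$. Apply this with
\[
G=G_k,\qquad G_k(\mu):=\inf_{\mu'}\big\{u_2(s_0,\mu')+k\Wt(\mu,\mu')\big\}.
\]
These functions are bounded and Lipschitz, and they increase to $u_2(s_0,\cdot)$. Letting $k\to\infty$, we obtain
\[
u_2\big(t,\Law(Y)\big)\ge\E\bigg[\int_t^{s_0}f\big(r,Y_r,\Law^1(Y_r),\ell\big)dr+u_2\big(s_0,\Law^1(Y_{s_0})\big)\bigg].
\]
Since $s_0$ and $\Lambda$ were arbitrary, $u_2$ is superoptimal for the problem with a single label and control set $A$.

\medskip\noindent\textbf{Part 2. Proof of $u_1\le u_2$:}
Take a single label with control set $A$, and let $G(\mu):=\int g(x,\mu)\mu(dx)$. This function is bounded and $2K$-Lipschitz, and $u_1(T,\cdot)\le G\le u_2(T,\cdot)$. By (1b) and Remark \ref{trunc}, $u_1$ satisfies the hypotheses on $u$ in Lemma \ref{partial}. By Part 1, we may take $w=u_2$. Hence $u_1\le u_2$. The last assertion follows from Theorem \ref{existence}.
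\end{proof}

\begin{remark}
Testing on $\Pt(\R^d\times A)$ is used only in Part 1. Like \cite{CTQ}, we do not prove comparison for supersolutions that are tested only on $\Pt(\R^d)$.
\end{remark}

\end{document}
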